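# ReplayVote: Solving Convex Problems from 1-Bit Momentum Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum-sign methods send one bit per coordinate, the sign of a moving average of gradients. We determine when these bits suffice for convex optimization if the workers are left unchanged and the server chooses where gradients are evaluated. Let $f$ be convex on the $d$-dimensional cube, with a fixed subgradient at each point whose $i$-th entry is bounded by an unknown $G_i$, and let the signs be exact. For every momentum coefficient $\beta\in[1/2,1)$, our server ReplayVote reaches error $\epsilon\sum_iG_i$ in $O(d^3\log^4(d/\epsilon)/(1-\beta))$ rounds. A second variant needs $O(\epsilon^{-5}\log^2(1/\epsilon)/(1-\beta))$ rounds in every dimension. The threshold is exact: for $\beta<1/2$, no server can guarantee error below $1/2-\beta$, even with $d=2$, $G_i=1$ and unlimited rounds. More generally, a nonnegative momentum filter of total weight one permits arbitrary accuracy if and only if its subsums fill $[0,1]$. If the gradient is Lipschitz, with a known bound on the constant relative to the $G_i$, every fixed $\beta\in(0,1)$ gives $d^3$ rounds up to logarithmic factors. All bounds count rounds, not server arithmetic or memory.

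## 1 Introduction

In Signum with majority vote (Bernstein et al., 2018; 2019) and Distributed Lion (Liu et al., 2024), workers transmit only the signs of their momenta. Stepping along these signs can fail on convex Lipschitz problems (Karimireddy et al., 2019; Parshakova et al., 2026). The usual repairs change the worker, by adding a residual buffer or by randomizing the sign against a magnitude. AdaSignSGD (Anonymous, 2027) leaves the worker alone and reads more from the bits. Under a Gaussian noise model, the number of positive votes reveals the momentum in units of its noise level.

That paper also shows, in its Proposition 1, that the winner of one vote cannot supply this magnitude. A training run, however, produces a sequence of winners, and momentum ties them together. We ask: *is the information needed for optimization missing from the momentum signs, or does the usual update merely fail to read it?*

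**Our approach.** A momentum buffer works as a balance. By revisiting two points in a suitable order, the server makes it weigh one gradient against the other, and the sign says which side is heavier. This measures a partial derivative relative to other values *in the same coordinate*. Different coordinates can never be compared, and the available reference values may be arbitrarily small. ReplayVote avoids the first difficulty by seeking a separate optimality certificate for each coordinate. It handles the second with a rule for replacing references whose cost does not depend on how small they are.

We prove three main results. First, whenever the subsums of the momentum weights fill $[0,1]$, signs suffice for every convex Lipschitz problem on the cube (Theorem 1). For exponential averaging with fixed $\beta\ge1/2$, the number of rounds is polynomial in $d$ and $\log(1/\epsilon)$, or polynomial in $1/\epsilon$ alone. Second, every other nonnegative filter of total weight one has a positive error floor, whatever the server does (Theorem 2). Third, for Lipschitz gradients any positive momentum suffices, given a known smoothness bound (Theorem 3).

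To our knowledge, these are the first $\mathrm{poly}(d,\log(1/\epsilon))$ bounds for general convex functions that use only unmodified momentum signs. They are statements about information; we do not propose ReplayVote as a practical optimizer.

## 2 Related Work

**Sign methods.** Rates for Signum and Lion typically assume smoothness and are polynomial in $1/\epsilon$ (Bernstein et al., 2018; Jiang et al., 2025). Error feedback (Karimireddy et al., 2019) and stochastic signs (Yu et al., 2026) handle nonsmooth objectives, but both change what the worker sends. The counterexamples of Karimireddy et al. (2019) and Parshakova et al. (2026) concern particular update rules. Our hard instance adapts the two-dimensional example of the former and applies to every server.

**Partial first-order information.** Multidimensional dichotomy uses partial gradient information and has a cost exponential in the dimension (Gladin et al., 2020). Sign-based box splitting solves restricted function classes (Anikin et al., 2026). Polynomial bounds are known for stronger binary oracles. Basu et al. (2023) use $O(d^2\log^2(d/\epsilon))$ bit or inner-product threshold queries. Comparison oracles recover the gradient direction by testing combinations of coordinates (Scheinberg & Xiong, 2026; Richtárik & Mahran, 2026). Momentum signs offer neither numerical thresholds nor comparisons across coordinates.

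**Tools we borrow.** The subsum condition is due to Kakeya (1914). Expansions in non-integer bases (Rényi, 1957) were used for one-bit conversion by Daubechies et al. (2006). Our cutting-plane learner is a special case of the ellipsoid-against-hope idea of Papadimitriou & Roughgarden (2008), with one player per coordinate. Its output is an accuracy certificate in the sense of Nemirovski et al. (2010). The nonconvex corollary follows the reduction of Cutkosky et al. (2023).

## 3 Motivation: Momentum Weighs One Gradient Against Another

Let $Q=[-1,1]^d$, and let $g:Q\to\mathbb R^d$ satisfy $|g_i|\le G_i$ with unknown $G_i>0$. For a convex $f$, the vector $g(x)$ is a subgradient, the same one at every visit to $x$. A *filter* is a sequence $w_k\ge0$ with $\sum_{k\ge0}w_k=1$, known to the server. In round $t$ the server chooses $\theta_t\in Q$, and the momentum becomes

$$m_t=\sum_{k=0}^{t-1}w_k\,g(\theta_{t-k}). \tag{1}$$

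The server receives only $y_t\in\{\pm1\}^d$, and it cannot reset the momentum. Signs are *exact* if $y_{t,i}=+1$ precisely when $m_{t,i}\ge0$. They are *$\eta$-accurate* if $y_{t,i}=\operatorname{sign}m_{t,i}$ whenever $|m_{t,i}|>\eta G_i$. Signum and AdaSignSGD use the exponential moving average (EMA) $w_k=(1-\beta)\beta^k$.

Suppose the server has visited only $x$ and $x'$ for a long time, with $x$ at the lags in a set $S$. Then

$$m_t\approx q\,g(x)+(1-q)\,g(x'),\qquad q=\sum_{k\in S}w_k .$$

Call $w$ **complete** if these subsums $q$ fill $[0,1]$. For $\beta=1/2$, the set $S$ is the binary expansion of $q$. For every $\beta\ge1/2$, each weight is at most the sum of the later ones, so greedy selection represents every $q$. For $\beta<1/2$, the subsums miss $(\beta,1-\beta)$. Thus **the EMA is complete exactly when $\beta\ge1/2$.**

Lion's filter (Chen et al., 2023) has $w_0=1-\beta_1$ and $w_k=\beta_1(1-\beta_2)\beta_2^{k-1}$ for $k\ge1$, where $\beta_1,\beta_2\in[0,1)$. It is complete exactly when $\beta_1,\beta_2\ge1/2$. In that case its subsums are $\{0,1-\beta_1\}+[0,\beta_1]$. If $\beta_1<1/2$ they miss $1/2$, and if $\beta_2<1/2$ they have measure zero.

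The bits do not change when one coordinate of $g$ is rescaled, so we seek an output with the same invariance. An **$\epsilon$-certificate** is a finite family of points $x_t\in Q$ with convex weights $\xi_t$ such that

$$\sum_t\xi_t\,g_i(x_t)\,(x_{t,i}-s)\le\epsilon G_i\qquad\text{for all } i \text{ and all } s\in[-1,1]. \tag{2}$$

Put $\bar x=\sum_t\xi_tx_t$ and sum (2) over $i$. For convex $f$ this gives

$$f(\bar x)-\min_Qf\le\epsilon\sum_iG_i .$$

For monotone $g$ it gives $\max_{x\in Q}\langle g(x),\bar x-x\rangle\le\epsilon\sum_iG_i$, which covers convex–concave games. The shape of the domain matters: over a Euclidean ball, two linear objectives can produce identical bits and have different minimizers.

## 4 ReplayVote: Sign-Derived Certificates

### 4.1 From replayed points to relative gradients

Fix $\epsilon\in(0,1/2]$ and $\delta=\epsilon/40$. For $0\le r\le4/\delta$, a call $\mathrm{Test}(x,x',r)$ returns a sign vector. It is *valid in coordinate $i$* if its $i$-th entry is the sign of $g_i(x)+r\,g_i(x')$ whenever this number exceeds $\delta^3G_i$ in absolute value. A complete filter implements such tests by replay (Lemma 1).

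The server visits a sequence of *probes*, starting at $0$, and runs Algorithm 1 for each coordinate. An outer *learner* proposes points of $Q$ and receives reports $z\in[-1,1]^d$. Let $\Gamma$ be the set of integer powers of $1+\delta$ in $[\delta,4]$, with extreme elements $\lambda_{\min}$ and $\lambda_{\max}$.

> **Algorithm 1. ReplayVote meter for coordinate $i$**
>
> **State:** a reference probe $p$, an orientation $\chi\in\{\pm1\}$, and a mode, *pinned* or *free*. In free mode, also a second probe $p'$ and a number $c\in\Gamma$.
>
> **Choosing the next probe $x$:** if pinned, set $x_i=-\chi$. If free, take $x_i$ from the learner's proposal.
>
> **Comparing $x$ with a level $\lambda$:** for $\lambda\in-\Gamma$, call $\mathrm{Test}(x,p,|\lambda|)$. For $\lambda\in\Gamma$, call $\mathrm{Test}(x,p',\lambda/c)$. Say *above $\lambda$* if entry $i$ equals $\chi$, and *below $\lambda$* otherwise.
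>
> **Reset** (also performed at the first probe): set $p\leftarrow x$ and $\chi\leftarrow\mathrm{Test}(x,x,0)_i$, and become pinned.
>
> **If pinned:**
> 1. If above $-\lambda_{\min}$, do nothing. This is a *quiet* step.
> 2. Otherwise, if below $-\lambda_{\max}$, reset.
> 3. Otherwise, bisect $-\Gamma$ to find $c$ with answers below $-c$ and above $-(1+\delta)c$. Set $p'\leftarrow x$ and become free. This is a *release*.
>
> **If free:**
> 1. If above $\lambda_{\max}$ or below $-\lambda_{\max}$, reset.
> 2. Otherwise, bisect $\Gamma\cup-\Gamma$ to find consecutive levels $\lambda<\lambda'$ with answers above $\lambda$ and below $\lambda'$. This is a *measured* step.
>
> **Report** $z_i=\chi\lambda/4$ at a measured step, and $z_i=0$ otherwise.

The meter measures in the unit $|g_i(p)|$, which the server never learns. A coordinate with no usable reference of the opposite sign is pinned to the face of the cube that its gradient favors. There it needs no measurement.

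### 4.2 Convergence for complete filters

Let $H(\eta)$ be the least $H\ge1$ with $\sum_{k\ge H}w_k\le\eta$. For the EMA, $H(\eta)\le\lceil\ln(1/\eta)/(1-\beta)\rceil$.

**Theorem 1 (Momentum signs suffice).** *Let $w$ be complete, $\epsilon\in(0,1/2]$ and $\eta=(\epsilon/80)^4$. There is a deterministic server, depending only on $d$, $\epsilon$ and $w$, that outputs an $\epsilon$-certificate for every bounded field $g$ from $\eta$-accurate signs. It uses at most $J\cdot H(\eta)$ rounds, where*

$$J=O\Big(\min\big\{d^3\log(d/\epsilon)\log^2(1/\epsilon),\ \ \epsilon^{-5}\log(1/\epsilon)\big\}\Big). \tag{3}$$

*Only the signs in rounds $H(\eta),2H(\eta),\dots$ are read.*

The theorem needs no continuity of $g$, no knowledge of the $G_i$, and no lower bound on nonzero partial derivatives. The last point takes the most care. A negligible coordinate can force arbitrarily many resets, and the server cannot tell that it is negligible. The proof runs many short phases and identifies, afterwards, one in which every reset was harmless.

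### 4.3 The threshold at one half

**Theorem 2 (Completeness is necessary).** *If $w$ is not complete, there are $\gamma>0$ and two convex functions on $[-1,1]^2$, with fixed subgradients bounded entrywise by $1$, that produce identical exact signs along every query sequence. Every server, even a randomized one with unlimited rounds, has expected error at least $2\gamma$ on one of them. For the EMA with $\beta<1/2$, one may take $2\gamma=1/2-\beta$.*

The hard functions have a kink. When the gradient is continuous, the server can manufacture the reference values that the filter lacks.

**Theorem 3 (Any positive momentum suffices under smoothness).** *Use the EMA with $0<\beta<1/2$ and exact signs. Suppose that $|g_i(x)-g_i(x')|\le\kappa G_i\|x-x'\|_\infty$ for all $i$, with known $\kappa\ge1$. For $\epsilon\in(0,1/2]$, a deterministic server outputs an $\epsilon$-certificate in $O\big(d^3\log^7(d\kappa/(\beta\epsilon))\big)$ rounds.*

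The proofs are in Appendices A, B and C.

## 5 Consequences for Worker Votes

### 5.1 Finitely many noisy workers

Let $N$ workers apply the EMA to unbiased estimates of the same field $g$, and let the server see only the majority winner. In the *Gaussian model*, a worker observes $g_i(\theta_t)$ plus $\mathcal N(0,\sigma_i^2)$ noise, independently across workers and rounds, with $\sigma_i$ fixed.

**Corollary 1.** *Let $\beta\ge1/2$, and take $\eta$ and $J$ from Theorem 1. Its conclusion holds with probability at least $0.9$ in each of the following cases, where $C$ is an absolute constant.*

*(a) The model is Gaussian, $\sigma_i\le\bar\sigma G_i$, and $N\ge C(1+\bar\sigma^2/\eta^2)\log(2dJ)$.*

*(b) The noise has any law, which may depend on the past, with conditional mean zero and conditional variance at most $\bar\sigma^2G_i^2$. The number $N\ge1$ is arbitrary, and $1-\beta\le\eta^2/(20\bar\sigma^2dJ)$.*

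### 5.2 What the vote count adds

Above the threshold, winners already suffice in polynomially many rounds. Below it, the count used by AdaSignSGD makes a decisive difference.

**Proposition 1.** *Consider the Gaussian model with $0\le\beta<1/2$. There are absolute constants $C,c>0$ such that the following hold.*

*(a) Suppose the unknown noise levels satisfy $\sigma_i\ge G_i$, and $N\ge C\epsilon^{-2}\log(d/\epsilon)$. With probability at least $0.9$, a server that sees the counts obtains (2), with $\sigma_i$ in place of $G_i$, in $O(d\log(d/\epsilon))$ rounds.*

*(b) Let $\sigma_i=1$. A server that sees only winners for at most $\frac1{40}e^{cN(1-2\beta)^2}$ rounds has error at least $1/2-\beta$, with probability at least $0.45$, on one of the functions of Theorem 2.*

### 5.3 Nonconvex objectives

**Corollary 2.** *Let $f:\mathbb R^d\to\mathbb R$ be differentiable, with $|\partial_if|\le G_i$ and $f(0)-\inf f\le\Delta$. Use the EMA with $\beta\ge1/2$ and exact signs, and allow queries anywhere in $\mathbb R^d$. For any $R>0$ and integer $K\ge1$, a randomized server uses $O(K\epsilon^{-5}\log^2(1/\epsilon)/(1-\beta))$ rounds and returns a point $\theta$ with the following property. Some average $\bar g$ of gradients at points within $\ell_\infty$-distance $R$ of $\theta$ satisfies*

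$$\mathbb E\|\bar g\|_1\le\frac{\Delta}{RK}+\epsilon\sum_iG_i .$$

This is a dimension-free Goldstein stationarity guarantee without smoothness. Appendix D proves the results of this section.

## 6 Conclusion

On the cube, exact momentum signs suffice for all convex Lipschitz problems precisely when the filter is complete, which for the EMA means $\beta\ge1/2$. For such $\beta$, which include the values used in practice, the failures of sign updates on these problems come from the update rule rather than from the bits. Our results assume that all workers share one objective and that the server can revisit points. We do not claim that the exponents in (3) are optimal, and Theorem 3 says nothing about $\beta=0$.

## A One-Bit Recovery of Optimality Certificates

Throughout, $\delta=\epsilon/40\le1/40$.

### A.1 Tests by replay

**Lemma 1.** *For a complete filter and $\eta$-accurate signs with $\eta=\delta^4/16$, any $H(\eta)$ consecutive rounds can implement a test that is valid in all coordinates.*

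*Proof.* Put $q=1/(1+r)$ and choose $S$ with $\sum_{k\in S}w_k=q$. Schedule the rounds so that, at the last one, the point at lag $k<H(\eta)$ is $x$ if $k\in S$ and $x'$ otherwise. The remaining lags have total weight at most $\eta$. Hence

$$\big|m_{t,i}-q\,(g_i(x)+r\,g_i(x'))\big|\le2\eta G_i .$$

The last sign is therefore correct when $|g_i(x)+r\,g_i(x')|>3(1+r)\eta G_i$. Finally, $3(1+4/\delta)\eta\le\delta^3$. ∎

### A.2 Guarantees for one meter

Fix a coordinate $i$, and write $G=G_i$ and $a=g_i$. Let $x_t$ be the $t$-th probe and $z_t$ the meter's report. Let $U_t=|a(p)|$ be the unit *after* that probe is processed. For $s\in[-1,1]$, set

$$\rho_t(s)=a(x_t)\,(x_{t,i}-s).$$

**Lemma 2.** *If the tests are valid in coordinate $i$, the following hold for every $s\in[-1,1]$.*

1. *At every step, $\rho_t(s)\le8U_t+10\delta G$.*
2. *At a quiet step, $\rho_t(s)\le5\delta G$.*
3. *At a measured step, $\rho_t(s)\le4U_tz_t(x_{t,i}-s)+18\delta G$.*
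4. *A reset that replaces a unit $U\ge\delta G$ at least doubles it.*

*Proof.* Let $U$ and $\chi$ be the unit and orientation before the step. Put $b=\chi a(x_t)$ and $\tau=\delta^3G$. Say that a comparison has *slack* $h$ if "above $\lambda$" implies $b\ge\lambda U-h$ and "below $\lambda$" implies $b\le\lambda U+h$.

The orientation is correct unless $U\le\tau$, so $|\chi a(p)-U|\le2\tau$. Since $|\lambda|\le4$, comparisons with negative levels have slack $9\tau$. At the release that created $p'$, two such comparisons gave

$$|\chi a(p')+cU|\le\delta cU+9\tau .$$

Since $\lambda/c\le4/\delta$, comparisons with positive levels have slack $4\delta U+36\tau/\delta+\tau$. So every comparison has slack

$$\psi=4\delta U+37\delta^2G\le5\delta G .$$

Bisection finds consecutive levels with opposite answers even when the answers are not monotone. We can therefore apply these bounds at every kind of step.

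At a quiet step, $x_{t,i}=-\chi$ and $b\ge-2\delta U-9\tau$. Thus

$$\rho_t(s)=-b\,(1+\chi s)\le4\delta U+18\tau\le5\delta G,$$

which proves 2.

At a measured step, consecutive levels differ by at most $4\delta$. Hence $|a(x_t)-4Uz_t|\le4\delta U+\psi\le9\delta G$. Multiplying by $|x_{t,i}-s|\le2$ proves 3.

At measured steps and releases, $|a(x_t)|\le4U+\psi$. At a reset, $|a(x_t)|=U_t$. Together with 2, this proves 1.

A reset after the first probe implies $|a(x_t)|\ge\lambda_{\max}U-\psi$. Here $\lambda_{\max}\ge4/(1+\delta)\ge3.9$. If $U\ge\delta G$, then $\psi\le41\delta U\le1.1\,U$. This proves 4. ∎

### A.3 A learner that never compares coordinates

**Lemma 3.** *Let $\alpha>0$ and $T_0=\lceil5d\ln(1+2d/\alpha)\rceil$. There is a deterministic learner that proposes $\tilde x_t\in Q$, receives arbitrary $z_t\in[-1,1]^d$, and after $T_0$ steps outputs convex weights with*

$$\sum_t\xi_tz_{t,i}(\tilde x_{t,i}-s)\le\alpha\qquad\text{for all } i \text{ and all } s\in[-1,1].$$

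*Proof.* Let $P_1=\{(u,v)\in\mathbb R^{2d}:|v_i|\le u_i\le1\text{ for all }i\}$. At step $t$, let $(\hat u,\hat v)$ be the centroid of $P_t$, and propose $\tilde x_{t,i}=\hat v_i/\hat u_i$. The linear function

$$\ell_t(u,v)=\sum_iz_{t,i}\,(u_i\tilde x_{t,i}-v_i)$$

vanishes at the centroid and satisfies $|\ell_t|\le2d$ on $P_1$. If $z_t=0$, put all the weight on step $t$ and make arbitrary later proposals. Otherwise set $P_{t+1}=P_t\cap\{\ell_t\ge0\}$.

Grünbaum's (1960) inequality states that a halfspace bounded by a hyperplane through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume. So each $P_t$ is a convex body, and $\operatorname{vol}P_{T_0+1}\le(1-1/e)^{T_0}\operatorname{vol}P_1$.

Suppose some $\omega\in P_1$ had $\ell_t(\omega)\ge\alpha$ for all $t$. With $h=\alpha/(\alpha+2d)$, the body $(1-h)\omega+hP_1$ would lie in $P_{T_0+1}$. This gives $h^{2d}\le(1-1/e)^{T_0}$, which contradicts the choice of $T_0$.

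The minimax theorem now gives convex weights with $\sum_t\xi_t\ell_t\le\alpha$ on $P_1$. Evaluate this at $u=\mathbf e_i$ and $v=s\,\mathbf e_i$. ∎

### A.4 Proof of Theorem 1: high accuracy

Call resets and releases *events*, and let $L=\lfloor\log_2(1/\delta)\rfloor+1$. After the first probe, run $2Ld+1$ phases of $T_0$ probes each. Each phase starts a fresh learner from Lemma 3 with $\alpha=\delta$. The meters keep their states from one phase to the next.

At the end, mark a phase if it contains one of the last $2L$ events of some coordinate. At most $2Ld$ phases are marked. Output the probes of an unmarked phase, with the weights computed by its learner. We verify (2) for a coordinate $i$.

*Case 1: the coordinate has no event in this phase.* Its mode and its unit $U\le G$ are constant. If it is pinned, every step is quiet, so $\rho_t(s)\le5\delta G$. If it is free, every step is measured and follows the learner's proposal. Lemmas 2 and 3 then give

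$$\sum_t\xi_t\rho_t(s)\le4U\delta+18\delta G\le22\delta G .$$

*Case 2: the coordinate has an event in this phase.* Since the phase is unmarked, at least $2L$ further events of this coordinate occur after it. Two releases are always separated by a reset, so at least $L$ of these events are resets.

If $U_t\ge\delta G$ at some step of the phase, Lemma 2(4) would force a later unit of at least $2^L\delta G>G$. This is impossible. Hence $U_t<\delta G$ throughout the phase, and Lemma 2(1) gives $\rho_t(s)\le18\delta G$ at every step.

In both cases (2) holds, because $22\delta\le\epsilon$.

There are $O(d^2\log(1/\epsilon)\log(d/\epsilon))$ probes. Since $|\Gamma|=O(\delta^{-1}\log(1/\delta))$, each of the $d$ meters uses $O(\log(1/\epsilon))$ tests per probe. This gives the first bound in (3). Here each test needs to be valid only in the coordinate whose meter called it.

### A.5 Proof of Theorem 1: dimension-free rate

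Use $T=\lceil9/\delta^2\rceil$ probes and uniform weights. The learner is projected gradient descent in each coordinate:

$$\tilde x_{t+1,i}=\operatorname{clip}\big(\tilde x_{t,i}-z_{t,i}/\sqrt T,\,-1,\,1\big).$$

Telescoping $(\tilde x_{t,i}-s)^2$ over any interval $I$ of steps (Zinkevich, 2003) gives

$$\sum_{t\in I}z_{t,i}(\tilde x_{t,i}-s)\le2\sqrt T+\tfrac12\sqrt T\le3\sqrt T .$$

Split the steps of coordinate $i$ into epochs, each beginning with a reset. An epoch has a constant unit $U$. After its reset come quiet steps, then at most one release, then an interval of measured steps.

If $U<\delta G$, each step of the epoch contributes at most $18\delta G$ to $\sum_t\rho_t(s)$. If $U\ge\delta G$, the epoch contributes at most $18\delta G$ per step, plus $16U+12U\sqrt T$. By Lemma 2(4), the units of epochs of the second kind at least double from one to the next, so they sum to at most $2G$. Therefore

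$$\frac1T\sum_t\rho_t(s)\le18\delta G+\frac{56G}{\sqrt T}\le40\delta G=\epsilon G .$$

All meters can share their tests. For each new probe, run the test with $r=0$. Also test it against every earlier probe, with every power $r$ of $1+\delta$ in $[\delta/4,4/\delta]$. By Lemma 1, these answers are valid in all coordinates, and they include every call that any meter can make. The total is $O(T^2\delta^{-1}\log(1/\delta))$ tests, which is the second bound in (3). ∎

This argument does not require the point evaluated for probe $t$ to equal $x_t$. It requires only that replaying the probe returns the same vector.

## B Incomplete Filters

*Proof of Theorem 2.* The set of subsums is a continuous image of $\{0,1\}^{\mathbb N}$, so it is compact. It therefore misses an open interval $I\subset[0,1]$. Put $W_t=\sum_{k<t}w_k$. When $W_t>0$, let

$$A_t=\Big\{W_t^{-1}\sum_{k\in S}w_k:\ S\subseteq\{0,\dots,t-1\}\Big\}.$$

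Each $A_t$ is finite, and each of its elements is within $1-W_t$ of a subsum. So only finitely many elements of $\bigcup_tA_t$ lie in the middle third of $I$. We can thus choose $q\in I$ and $\gamma>0$ such that $q$ has distance at least $2\gamma$ from $\bigcup_tA_t$. Since $0,1\in A_t$, we have $2\gamma\le q\le1-2\gamma$.

Define

$$f_\pm(x)=\max\{(1-q)(x_1+x_2),\ -q(x_1+x_2)\}\pm\gamma(x_1-x_2).$$

Use the gradient of the first branch when $x_1+x_2\ge0$, and of the second otherwise. Its entries have absolute value at most $1$.

If $W_t=0$, then $m_t=0$ for both functions. Otherwise, let $\lambda_t\in A_t$ be the weighted fraction of queries on the first branch. Then

$$m_t=W_t\big[(\lambda_t-q)(1,1)\pm\gamma(1,-1)\big]. \tag{4}$$

Both entries have the sign of $\lambda_t-q$, for both functions. So the two transcripts coincide.

Now $f_++f_-\ge0$ everywhere, while $f_+(-1,1)=f_-(1,-1)=-2\gamma$. The two errors at any output therefore sum to at least $4\gamma$.

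For the EMA with $\beta<1/2$, the newest query carries a fraction at least $1-\beta$ of $W_t$. Hence $A_t\subseteq[0,\beta]\cup[1-\beta,1]$, and we may take $q=1/2$ and $2\gamma=1/2-\beta$. ∎

## C Smooth Fields and Small Momentum

*Proof of Theorem 3.* By Section A.4, it suffices to implement $\mathrm{Test}(x,x',r)$ in one coordinate in $O(\log^4(d\kappa/(\beta\epsilon)))$ rounds. Write $a=g_i/G_i$, $\nu=\delta^3$ and $\bar r=4/\delta$. The idea is to store real numbers as points of the segment $[x,x']$ and to compute with them.

Let $\mu=\beta^j$ be the largest integer power of $\beta$ that is at most $\nu/(4(1+\bar r))$. Put $\zeta=\mu^2\beta^{2D}/40$, where $D=O(\log(1/\delta))$ is the circuit depth fixed in Step 4. Let $H$ be least with $2\beta^H\le\zeta$. Then $H>2j$ and $H=O(\log(1/\delta))$.

By choosing $H$ consecutive queries, the server learns the sign of $\sum_{k<H}\beta^ka(u_k)$ up to additive error $\zeta$, for any points $u_k$. In particular, holding one point $u$ reveals the sign of $a(u)$ up to error $\zeta$.

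**Step 1: a zero.** Hold $x$, then hold $x'$. If the answers agree, return that sign. This is valid because $(1+\bar r)\zeta\le\nu$.

Otherwise assume, by symmetry, that $x$ gives $+$ and $x'$ gives $-$. Bisect the segment until two points with opposite answers are within distance $\zeta/\kappa$. Either of them is a point $o$ with $|a(o)|\le2\zeta$.

From now on, fill unused lags with $o$. The server can then read the sign of $\sum_{k\in F}\beta^ka(u_k)$, for any set $F$ of lags below $H$, up to error $5\zeta$.

**Step 2: a usable range.** Read the signs of $a(x')+\mu a(x)$ and $a(x)+\mu a(x')$.

- If the first is $+$, then $a(x')\ge-2\mu$. So $a(x)+ra(x')\ge-\nu$, and we return $+$.
- Otherwise, if the second is $-$, then $a(x)\le2\mu$. So $a(x)+ra(x')\le\nu$, and we return $-$.

In the remaining case,

$$a(x')\le-\mu a(x)+5\zeta,\qquad a(x)\ge-\mu a(x')-5\zeta .$$

If both $|a(x)|$ and $|a(x')|$ are below $4\mu$, then $|a(x)+ra(x')|\le\nu$ and every answer is valid. The steps below have fixed length, so this case needs no further analysis. Otherwise $a(x)\ge4\mu$ or $a(x')\le-4\mu$, and the displayed inequalities give

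$$a(x)\ge3\mu^2,\qquad a(x')\le-3\mu^2 . \tag{5}$$

**Step 3: subtraction.** Suppose the points at some positive lags contribute $v=\sum_{k\in F}\beta^ka(u_k)$, with $|v|\le2\mu^2$. By (5), bisection over the point at lag $0$ finds $u\in[x,x']$ with $|a(u)+v|\le6\zeta$. Call this operation *solving*.

Solving with $x$ or $x'$ at lag $2j$ stores the numbers

$$X=-\mu^2a(x),\qquad X'=-\mu^2a(x'),$$

each with error at most $6\zeta$.

Now take points $u_1,u_2$ with $|a(u_1)|,|a(u_2)|\le2\mu^2$. Solve with $u_1$ at lag $1$, obtaining $u'$. Then solve with $u'$ at lag $1$ and $u_2$ at lag $2$. Both contributions have size at most $2\mu^2$, and the resulting point $u$ satisfies

$$\big|a(u)-\beta^2\big(a(u_1)-a(u_2)\big)\big|\le9\zeta,\qquad |a(u)|\le2\mu^2 .$$

Hence the server can evaluate any layered circuit of subtraction gates with inputs $X$, $X'$ and $0$. Each layer scales the values by $\beta^2$. The error stays at most $18\zeta$, because $2\beta^2\cdot18\zeta+9\zeta\le18\zeta$.

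**Step 4: the comparison.** Let $h=\lceil\log_2(1/\nu)\rceil$, and let $k$ be the integer nearest to $2^hr$. Repeated doubling and adding computes $2^hX+kX'$ by a layered subtraction circuit that carries both signs of each register. The circuit has constant width, and its depth can be padded to a value $D=O(\log(1/\delta))$ that does not depend on $r$.

Its output stores, with error at most $18\zeta$, the number

$$-\mu^2\beta^{2D}2^h\big(a(x)+k2^{-h}a(x')\big).$$

If $|a(x)+ra(x')|>\nu$, this number has the opposite sign to $a(x)+ra(x')$, and its size exceeds $\mu^2\beta^{2D}/2=20\zeta$. Hold the output point and return the opposite of the observed sign. The answer is valid.

The test uses $O(D)$ bisections, each with $O(\log(\kappa/\zeta))$ readings of $H$ rounds. Since $\log(1/\zeta)=O(\log(1/\delta)\log(1/\beta))$, the required bound follows. ∎

## D Noisy Votes and Nonconvex Objectives

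Write worker $n$'s momentum as $m_t+Z_t^{(n)}$, where $Z_t^{(n)}$ is its filtered noise. If $|m_{t,i}|\ge h>0$, the winner can be wrong only if at least half of the $Z_{t,i}^{(n)}$ are at least $h$, or at least half are at most $-h$. Call this event $B_{t,i}(h)$.

In the Gaussian model, the $Z_{t,i}^{(n)}$ are i.i.d. across workers, with variance at most $\sigma_i^2$. They do not depend on the query points. Hoeffding's inequality gives, for an absolute constant $c_0>0$,

$$\Pr B_{t,i}(h)\le2\exp\big(-c_0N\min\{1,h^2/\sigma_i^2\}\big). \tag{6}$$

*Proof of Corollary 1.* The server reads at most $dJ$ bits, in rounds fixed in advance. For (a), apply (6) with $h=\eta G_i$ and take a union bound.

For (b), orthogonality of martingale differences gives $\mathbb E(Z_{t,i}^{(n)})^2\le(1-\beta)\bar\sigma^2G_i^2$. Markov's inequality, applied to the average of these squares over workers, gives

$$\Pr B_{t,i}(\eta G_i)\le2(1-\beta)\bar\sigma^2/\eta^2 .$$

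A union bound completes the proof. ∎

*Proof of Proposition 1.* (a) Let $v_t=(\sum_{k<t}w_k^2)^{1/2}\in[1/2,1]$, so that $|m_{t,i}|/(\sigma_iv_t)\le2$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function of $N$ i.i.d. samples is uniformly within $\zeta$ of the true one, except with probability $2e^{-2N\zeta^2}$.

Apply it to the $Z_{t,i}^{(n)}$ with $\zeta=\epsilon/228$. With probability at least $0.9$, in all $d$ coordinates and all $O(d\log(d/\epsilon))$ rounds, the fraction of positive votes is within $\zeta$ of $\Phi(m_{t,i}/(\sigma_iv_t))$. Here $\Phi$ is the standard normal distribution function.

The map $\Phi^{-1}$, clipped to $[-2,2]$, is $19$-Lipschitz. So the server knows $m_{t,i}/\sigma_i$ within $19\zeta$. From $(1-\beta)g(\theta_t)=m_t-\beta m_{t-1}$, it knows $g_i(\theta_t)/\sigma_i$ within $57\zeta$.

Clip these estimates to $[-1,1]$ and report them to the learner of Lemma 3 with $\alpha=\epsilon/2$, following all its proposals. The left side of (2) is then at most $\sigma_i(\epsilon/2+114\zeta)=\epsilon\sigma_i$.

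(b) By (4), $|m_{t,i}|\ge(1-\beta)\gamma\ge\gamma/2$, where $\gamma=(1-2\beta)/4$. Run the server on $f_+$ and $f_-$ with the same noise and the same internal randomness. By (6), with probability at least $0.9$ none of the events $B_{t,i}(\gamma/2)$ occurs. The transcripts then coincide, and one of the two errors is at least $2\gamma$. ∎

*Proof of Corollary 2.* Start at $\vartheta_1=0$. In stage $k$, run Section A.5, but evaluate probe $x_t$ at $\vartheta_k+Ru_tx_t$. Here $u_t$ is uniform on $[0,1]$, drawn after $x_t$ is chosen, and reused in all replays of that probe.

Let $g_t$ be the gradient at that point, and let $\bar g_k=T^{-1}\sum_tg_t$. Summing (2) over coordinates, with the worst $s$ in each, gives

$$\frac1T\sum_t\langle g_t,x_t\rangle+\|\bar g_k\|_1\le\epsilon\sum_iG_i .$$

Set $\vartheta_{k+1}=\vartheta_k+Rx_t$ for a uniformly random $t$. Integrating over $u_t$ shows that

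$$\mathbb E[f(\vartheta_k+Rx_t)-f(\vartheta_k)]=R\,\mathbb E\langle g_t,x_t\rangle\qquad\text{for each }t.$$

Therefore

$$\mathbb E f(\vartheta_{k+1})-\mathbb E f(\vartheta_k)\le-R\,\mathbb E\|\bar g_k\|_1+R\epsilon\sum_iG_i .$$

Sum over the $K$ stages, and return $\vartheta_k$ for a uniformly random $k\le K$. ∎
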